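# An Inverse-Square Stiffness Law for Holding an Aerial Suspended Beam of Uncertain Mass and Center of Mass at Rest without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two aerial robots carry a cable-suspended beam without communicating, and only the leader knows the target position. With the established admittance controller, uncertainty in the mass and center of mass causes an attitude error inversely proportional to the internal force. This work determines how far that error can be reduced when the follower's resting force may be any $K$-Lipschitz function of its position. We assume a slender beam, known beam length and cable parameters, exact local measurements in a common frame, a non-vertical desired attitude, and at most 25% uncertainty in the follower's share of the weight. For large $K$, we construct time-invariant controllers that bring the load to rest at exactly the desired attitude, with position error $O(K^{-2})$ and internal force $O(K^{-1})$. With sufficiently slow adaptation, the equilibrium is exponentially stable. We prove that both orders are optimal, even for a leader that knows the load. Below an internal-force threshold of order $K^{-1}$, the optimal error is $\Theta(K^{-1})$. Finally, for bounded internal force, the minimum-energy equilibria of potential-based controllers have an error floor that no stiffness removes.

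## I. Introduction

A pair of aerial robots can position a beam-shaped load through two cables without exchanging data. In the usual scheme, a leader is tied to the target by a virtual spring, while a follower applies a constant force and goes wherever the load takes it. The follower does not need to know the destination, but its constant force suits only one load. Any mismatch tilts the beam.

Gabellieri, Tognon, Sanalitro, and Franchi [1] computed this tilt and showed that it decreases as the inverse of the internal force stretching the beam. They also observed that the yaw is unaffected by the uncertainty. Consequently, the leader controls the follower's lateral coordinate exactly, whatever the load. This work uses that coordinate to tell the follower how much to lift, and determines the accuracy that can be gained.

### A. Related Works

Leader-follower admittance control of suspended loads was studied in [2], [3]. The interpretation of the internal force as a means of implicit communication comes from [2]. The closest work is [1], which treats parameter uncertainty; force biases are considered in [4]. These works analyze a given controller whose follower has zero stiffness.

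Other methods reject uncertainty by giving the robots more information. Each vehicle has its own position reference in [5]. States and force estimates are shared in [6]. The adaptive scheme of [7] distributes the reference trajectory to all agents. We know of no earlier matching upper and lower bounds for a follower that is not told the target.

Signaling through the plant goes back to Witsenhausen [8], and signaling with periodic patterns appears in [9]. See [10] for recent linear-quadratic results. Folding an additional variable into a signal of lower dimension is an idea of Shannon [11]. Non-conservative stiffness in admittance control is examined in [12]. Our bound for potential-based controllers adapts the exchange inequality of mechanism design [13], and our stability proof uses classical time-scale separation [14].

### B. Contributions of the Work and Outline of the Paper

Let $\Delta$ be the uncertainty in the follower's share of the weight, and let $\kappa$ be the pendulum stiffness of its cable. Under the assumptions listed in the abstract and detailed in Sec. II, the contributions are:

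- controllers with exact attitude at rest and, for large $K$, position error $O(\kappa\Delta/K^2)$ and internal force $O(\kappa\Delta/K)$ (Sec. III);
- a proof of their stability for the full beam and cable dynamics, under sufficiently slow adaptation (Sec. IV);
- matching lower bounds for every follower of static stiffness at most $K$ and every leader (Sec. V-A);
- an error floor for the minimum-energy equilibria of potential-based designs with bounded internal force (Sec. V-B).

The work is theoretical, and the numerical constants are not optimized.

## II. Background

Subscripts $x,y,z$ denote components in the inertial frame, and $e_3$ points upward.

*1) Load Model.* The beam is a slender rigid body whose roll is ignored. Its anchoring points $q_1,q_2$ are at a known distance $L$, and its direction is $r=(q_1-q_2)/L$. It has mass $m>0$, transverse inertia $J>0$, and center of mass $q_1-br$, with $0<b<L$. The follower's share of the weight is $\mu=mgb/L$, and the gravitational energy is $(mg-\mu)q_{1z}+\mu q_{2z}$.

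The triple $(m,b,J)$ is unknown. It belongs to a compact set on which $\mu$ takes exactly the values in
$$\mathcal M=[\mu_0-\Delta,\mu_0+\Delta],\qquad 0<\Delta\le\mu_0/4 .$$

*2) Cable Model.* Let $p_i$ be the position of robot $i$. As in [1], cable $i$ is a massless unilateral spring with rest length $l_i$ and stiffness $k_i$. We assume both are known. Its energy and its force on the load are
$$\Phi_i(x)=\tfrac12k_i\max\{\|x\|-l_i,0\}^2,\qquad f_i=\nabla\Phi_i(p_i-q_i).$$
If $f_i\ne0$, then $p_i-q_i=\ell_i(f_i)$, where
$$\ell_i(f)=l_i\frac{f}{\|f\|}+\frac f{k_i},\qquad \|D\ell_i(f)\|=\frac{l_i}{\|f\|}+\frac1{k_i}. \tag{1}$$
We set $\kappa=(l_2/\mu_0+1/k_2)^{-1}$.

*3) Robot Model and Controller.* As in [1], the robots are double integrators. Each measures only its own position, velocity, and cable force. The measurements are exact and expressed in a common frame. The admittance laws are
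$$M_1\ddot p_1=-B_1\dot p_1-K_1p_1-f_1+\pi_1,\qquad M_2\ddot p_2=-B_2\dot p_2-f_2+\pi_2, \tag{2}$$
with symmetric positive-definite matrices $M_i,B_i,K_1$.

*4) Task.* Both robots know the desired direction $\bar r=(c,0,s)$, where $c>0$ and $c^2+s^2=1$. Only the leader knows the target $a\in\mathbb R^3$. The pose error is
$$e_L=\max\{\|q_2-a\|,\ \|q_1-a-L\bar r\|\}.$$
At any equilibrium, force and torque balance give
$$f_1+f_2=mge_3,\qquad f_2=\mu e_3-t_Lr, \tag{3}$$
where $t_L$ is the internal force, in the decomposition of [1, Theorem 1]. We write
$$F(\tau,w)=we_3-\tau\bar r,\qquad\text{so that}\qquad \|F(\tau,w)\|\ge c\max\{|\tau|,|w|\}. \tag{4}$$

The next two definitions apply to arbitrary controllers, including those not of the form (2).

**Definition 1 (Static stiffness).** The follower has *static stiffness at most $K$* if $\|f_2-f_2'\|\le K\|p_2-p_2'\|$ for any two closed-loop equilibria, possibly with different targets and loads.

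**Definition 2 (Optimal error).** A pair of controllers is *$(\delta,T)$-feasible* if, for every target and load, it has an equilibrium with $e_L\le\delta$ and $|t_L|\le T$. We denote by $\delta^*(K,T)$ the infimum of such $\delta$ over all pairs whose follower has static stiffness at most $K$.

*5) Closed-loop Model with Constant Inputs.* The equilibria below and their stability type were found in [1]. We include a proof because we also need the linearization and the basin of attraction.

**Lemma 1.** *Let $\pi_1$ and $\pi_2=F(\tau,w)$ be constant, with $\tau>0$, and put $v=(\mu-w)e_3+\tau\bar r$. There are exactly two equilibria $\mathcal X^\pm$, given by*
$$f_2=\pi_2,\quad f_1=mge_3-\pi_2,\quad p_1=K_1^{-1}(\pi_1-f_1),\quad r=\pm v/\|v\|. \tag{5}$$
*The Jacobian is Hurwitz at $\mathcal X^+$ and has a positive eigenvalue at $\mathcal X^-$. Almost every solution converges to $\mathcal X^+$.*

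*Proof.* Let $f_1^*,f_2^*$ be the forces in (5). Both are nonzero, since $c\tau>0$. In the coordinates $p_1$, $\xi_i=p_i-q_i$, and $r$, the potential of the closed loop is
$$\tfrac12p_1^\top K_1p_1-(\pi_1-f_1^*)^\top p_1+\sum_{i=1}^2\big(\Phi_i(\xi_i)-f_i^{*\top}\xi_i\big)-Lv^\top r .$$
It is proper, and its critical points are (5). Its Hessian $H$ is positive definite at $\mathcal X^+$ and has a negative direction at $\mathcal X^-$.

Let $M\succ0$ and $B\succeq0$ be the mass and damping matrices of the linearization. An eigenvalue $\alpha$ satisfies $(\alpha^2M+\alpha B+H)\zeta=0$ for some $\zeta\neq0$.

At $\mathcal X^+$, multiplying by $\zeta^*$ shows that $\operatorname{Re}\alpha<0$ unless $B\zeta=0$. In that case neither robot moves, so (2) makes both force variations vanish. Taut cables have invertible stiffness, so neither anchor moves, and $\zeta=0$. At $\mathcal X^-$, the smallest eigenvalue of $\alpha^2M+\alpha B+H$ changes sign for some $\alpha>0$.

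The total energy has derivative $-\sum_i\dot p_i^\top B_i\dot p_i$. Along a bounded solution on which it vanishes, the $p_i$ and $f_i$ are constant. Boundedness forces $f_i=f_i^*$, so the $q_i$ are constant too. By LaSalle's principle, every solution converges to $\mathcal X^+$ or $\mathcal X^-$. Those converging to $\mathcal X^-$ eventually lie in a local center-stable manifold of positive codimension. They form a null set because the flow is locally bi-Lipschitz. ∎

The controller of [1] takes $w=\mu_0$ and has static stiffness zero. By (5), the tangent of its pitch is in error by $|\mu-\mu_0|/(c\tau)$.

## III. Equilibria under Uncertainty

The design uses the available stiffness twice. The follower's pull depends on its lateral coordinate, with slope $K/2$. A change in the pull swings its cable and moves it along the $x$-axis, with gain of order $1/\kappa$. Its lift depends on its $x$-coordinate, again with slope $K/2$. Hence a lateral offset of order $\kappa\Delta/K^2$ changes the lift by $\Delta$.

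Both dependencies are periodic, so they are available near every target. The lateral pattern is also slightly inclined, which lets the leader read the follower's altitude from the pull.

### A. The Follower

Fix a smooth function $\psi$ of period 6 with $|\psi|\le3/2$, $|\psi'|\le1$, and $\psi(x)=x$ for $|x|\le5/4$. A triangle wave with rounded corners has these properties. Given $K>0$ and $0<\tau_0\le\mu_0/248$, set
$$\gamma=\min\Big\{\frac{c\tau_0}4,\frac{\kappa L}{16},\frac{KL}2\Big\},\qquad \sigma=\frac{2\gamma}{KL},$$
$$W(x)=\mu_0-\Delta\,\psi\Big(\frac{Kx}{2\Delta}\Big),\qquad S(y)=16\tau_0+10\tau_0\,\psi\Big(\frac{Ky}{20\tau_0}\Big).$$
The periods of $W$ and $S$ are $12\Delta/K$ and $120\tau_0/K$. The follower applies (2) with
$$\begin{aligned}
\pi_2&=F(\tau,w),& \hat z&=p_{2z}-e_3^\top\ell_2(\pi_2),\\
\dot\tau&=\varepsilon_2\big(S(p_{2y}-\sigma\hat z)-\tau\big),& \dot w&=\varepsilon_3\big(W(p_{2x})-w\big).
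\end{aligned} \tag{6}$$
The box $\mathcal B=[\tau_0,31\tau_0]\times[\mu_0-\frac32\Delta,\mu_0+\frac32\Delta]$ is forward invariant and contains all equilibrium values of $(\tau,w)$.

The horizontal offset of the follower from its anchor is
$$d(\tau,w):=-e_1^\top\ell_2(F(\tau,w))=c\tau\Big(\frac{l_2}{\|F(\tau,w)\|}+\frac1{k_2}\Big).$$
For $0\le\tau\le31\tau_0$ and $|w-\mu_0|\le\frac32\Delta$, we have $\tau\le\mu_0/8$ and $\mu_0/2\le\|F\|\le3\mu_0/2$. Therefore
$$\frac{2c\tau}{3\kappa}\le d\le\frac{2c\tau}\kappa,\qquad \partial_\tau d\ge\frac{cl_2(\|F\|-\tau)}{\|F\|^2}>0,\qquad \partial_wd=-\frac{c\tau l_2(w-\tau s)}{\|F\|^3}\le0. \tag{7}$$

### B. The Leader

The leader keeps an estimate $\omega$ of $\mu$ in $I=[\mu_0-\frac54\Delta,\mu_0+\frac54\Delta]$. For an integer multiple $x_0$ of $12\Delta/K$, define
$$X(\omega)=x_0-2(\omega-\mu_0)/K .$$
Then $W(X(\omega))=\omega$ and $W'(X(\omega))=-K/2$ on $I$. We choose $x_0$ and a smooth function $\tau^*:I\to[4\tau_0,26\tau_0]$ in one of two ways.

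*Tuning 1.* Suppose $K\ge496\kappa\Delta/(c\mu_0)$, and take $\tau_0=2\kappa\Delta/(cK)$. Choose $x_0$ with $a_x-x_0\in[20,32]\,\Delta/K$. Define $\tau^*$ by
$$X(\omega)+d(\tau^*(\omega),\omega)=a_x. \tag{8}$$
The required offset lies in $[17.5,34.5]\,\Delta/K$, whereas $d(0,\omega)=0$ and $d(31\tau_0,\omega)>41\Delta/K$. By (7), there is a unique solution in $[0,31\tau_0]$. It is smooth and lies in $[4.375,25.875]\,\tau_0$.

*Tuning 2.* For any $K>0$, take $x_0$ nearest to $a_x$ and $\tau^*\equiv16\tau_0$.

In both cases, let $y_0$ be a point of $\sigma a_z+(120\tau_0/K)\mathbb Z$ nearest to $a_y$, and put
$$Y(\omega)=y_0+2(\tau^*(\omega)-16\tau_0)/K,\qquad\text{so that}\qquad |Y(\omega)-a_y|\le85\tau_0/K. \tag{9}$$

Let $\nu=c\tau_0/(3\Delta+\tau_0)$. Choose a smooth function $\chi$ on $\mathbb R$ with $\chi(\rho)=\sqrt{1-\rho^2}$ whenever $1-\rho^2\ge\nu^2$. Choose a smooth map $\tilde\ell_1$ on $\mathbb R^3$ that equals $\ell_1$ for $\|f\|\ge c\tau_0/2$. The leader applies (2) with
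$$\begin{aligned}
\hat\tau&=f_{1x}/c,\qquad \rho=s+(\hat\tau-\tau^*(\omega))/\gamma,\\
u&=\big(X(\omega)+d(\hat\tau,\omega)+L\chi(\rho),\ \ Y(\omega),\ \ a_z+Ls\big),\\
\dot\pi_1&=\varepsilon_1K_1\big(u-p_1+\tilde\ell_1(f_1)\big),\qquad \dot\omega=\varepsilon_4\big(\hat\tau-\tau^*(\omega)\big).
\end{aligned} \tag{10}$$
Laws (6) and (10) use only local measurements, and (6) does not involve $a$.

### C. Equilibrium Configurations

**Theorem 1.** *For any positive rates $\varepsilon_1,\dots,\varepsilon_4$, the follower (6) has static stiffness at most $K$. For every target and load, the closed loop (2), (6), (10) has an equilibrium $\mathcal X^*$ with $r=\bar r$ and $w=\omega=\mu$. Every equilibrium either is flipped ($r_x<0$) or satisfies $r=\bar r$ and the following bounds.*

1. *With Tuning 1,*
$$e_L\le\frac{170\,\kappa\Delta}{cK^2},\qquad 0<t_L\le\frac{52\,\kappa\Delta}{cK}.$$
2. *With Tuning 2 and every sufficiently small $\tau_0$, $\ e_L\le9\Delta/K$ and $t_L=16\tau_0$.*

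*Proof.* The set $F(\mathcal B)$ is convex, and by (1) the map $\ell_2$ is $(2/\kappa)$-Lipschitz on it. Since $\sigma\le1$, any two equilibria satisfy
$$\|f_2-f_2'\|\le|w-w'|+|\tau-\tau'|\le\frac{\sqrt3K}2\|p_2-p_2'\|+\frac{K\sigma}\kappa\|f_2-f_2'\|.$$
Here $K\sigma/\kappa\le1/8$ and $\frac87\cdot\frac{\sqrt3}2<1$. This proves the stiffness bound.

We next derive two identities that are also used in Sec. IV. Suppose that $(\tau,w)\in\mathcal B$, that the mechanical system is at $\mathcal X^+$, and that $q_1=u$. By (5),
$$\hat\tau=\tau,\qquad p_{2y}=q_{2y}=Y(\omega),\qquad \hat z=q_{2z}=a_z-L(r_z-s).$$
Because $|\tau^*-16\tau_0|+2\gamma\le12.5\tau_0$, the argument of $S$ lies in an interval on which $S$ is affine. Hence
$$S(p_{2y}-\sigma\hat z)=\tau^*(\omega)+\gamma(r_z-s). \tag{11}$$
If also $\dot\tau=0$, then $\rho=r_z$. Since $r_y=0$ and $r_x=c\tau/\|v\|\ge\nu$, we get $\chi(\rho)=r_x$. Thus
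$$q_{2x}=X(\omega)+d(\tau,\omega),\qquad p_{2x}=X(\omega)+d(\tau,\omega)-d(\tau,w). \tag{12}$$

Take $w=\omega=\mu$ and $\tau=\tau^*(\mu)$, and choose $\pi_1$ so that $q_1=u$ at $\mathcal X^+$. Then $r=\bar r$, and (11), (12) show that all derivatives vanish. This is $\mathcal X^*$.

Conversely, an equilibrium that is not flipped is mechanically at $\mathcal X^+$. It has $q_1=u$ and $\tau=\tau^*(\omega)$ by (10). Equation (11) gives $r_z=s$, so $r=\bar r$, $w=\mu$, and $t_L=\tau^*(\omega)$. By (12),
$$q_2=\big(X(\omega)+d(\tau^*(\omega),\omega),\ Y(\omega),\ a_z\big).$$
With Tuning 1, (8) and (9) give $e_L\le85\tau_0/K$, and $t_L\le26\tau_0$. These are the stated bounds. With Tuning 2,
$$e_L\le8.5\Delta/K+32\tau_0/\kappa+60\tau_0/K,$$
which is at most $9\Delta/K$ for small $\tau_0$. ∎

**Remark 1.** At $\mathcal X^*$ the leader obtains both static load parameters: $mg=f_{1z}+\omega-s\hat\tau$ and $b=L\omega/(mg)$. Under the controller of [1], neither robot can infer $b$ from its equilibrium measurements.

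## IV. Stability Analysis

We initialize the controller states at $\tau=16\tau_0$ and $w=\omega=\mu_0$. Call a triple (load, mechanical state, $\pi_1$) *regular* if the system converges to $\mathcal X^+$ when $\pi_1$ and $\pi_2$ are held at their initial values. By Lemma 1, for each load and $\pi_1$, almost every mechanical state gives a regular triple. Below, initial data are measured relative to the target, as $p_i-a$, $q_i-a$, and $\pi_1-K_1a$.

**Theorem 2.** *Fix either tuning and a compact set $\mathcal C$ of regular triples. There are positive rates $\varepsilon_1,\dots,\varepsilon_4$, independent of the target and the load, such that:*

- *$\mathcal X^*$ is locally exponentially stable;*
- *every solution starting in $\mathcal C$ keeps $\omega\in I$ and converges to $\mathcal X^*$;*
- *every flipped equilibrium is unstable.*

We use the following form of time-scale separation, proved in the Appendix.

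**Lemma 2.** *Consider the locally Lipschitz system $\dot x=\mathcal P(x,y,\eta)$, $\dot y=\varepsilon\mathcal G(x,y,\eta)$, with parameter $\eta$ in a compact set. Assume the following.*

1. *The frozen system ($\varepsilon=0$) has a smooth equilibrium branch $x=h(y,\eta)$ over an open set $O$. Near this branch, $\mathcal P$ and $\mathcal G$ are smooth, and on it $\partial_x\mathcal P$ is Hurwitz.*
2. *The reduced system $\dot y=\mathcal G(h(y,\eta),y,\eta)$ has a continuous equilibrium branch $y^*(\eta)$ in $O$, with Hurwitz Jacobian.*
3. *For every $(x,y,\eta)$ in a compact set $C$, the frozen solution tends to $h(y,\eta)$, and the reduced solution stays in $O$ and tends to $y^*(\eta)$.*

*Then, for all sufficiently small $\varepsilon>0$, the equilibrium $(h(y^*,\eta),y^*)$ has a Hurwitz Jacobian for every $\eta$ and attracts the solutions starting in $C$. Their $y$-components remain in any prescribed neighborhood of the closure of the reduced trajectories.*

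*Proof of Theorem 2.* Translate positions by $(x_0,y_0,a_z)$, and shift $\pi_1$ accordingly. This leaves (6) unchanged, by periodicity. We may therefore assume $x_0=y_0=a_z=0$, with $a$ in a fixed compact set.

We apply Lemma 2 four times, taking $y=\pi_1,\tau,w,\omega$ in turn. At each step, $x$ consists of the mechanical state and the variables already treated. The parameter $\eta$ consists of the load, the target, and the remaining variables, with $(\tau,w)\in\mathcal B$ and $\omega\in\mathcal M$.

Lemma 1 supplies the hypotheses on the frozen system in the first step. Each step supplies them for the next, because a Hurwitz branch over a compact set extends smoothly to a neighborhood. It remains to check the four reduced systems.

*Step 1.* At $\mathcal X^+$, the quantities $f_1$ and $u$ do not depend on $\pi_1$. By (5) and (10), the reduced system is $\dot\pi_1=-\pi_1+\text{const}$. Its equilibrium is globally exponentially stable and satisfies $q_1=u$.

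*Step 2.* By (11), the reduced system is
$$\dot\tau=\tau^*(\omega)+\gamma(r_z-s)-\tau,\qquad r=v/\|v\|.$$
On $[\tau_0,31\tau_0]$ we have $|\partial_\tau r_z|\le1/\|v\|\le1/(c\tau_0)$. Thus the right-hand side has slope at most $-3/4$. It is positive at $\tau_0$ and negative at $31\tau_0$. It has a unique zero $\vartheta(w,\omega)$, which is smooth and attracts the whole interval.

*Step 3.* By (12), the reduced system is
$$\dot w=W\big(X(\omega)+d(\vartheta,\omega)-d(\vartheta,w)\big)-w .$$
The point $w=\omega$ is an equilibrium. In the derivative there, the terms containing $\partial_w\vartheta$ cancel. What remains is $\frac K2\partial_wd-1\le-1$, by (7). The prescribed initial value $w=\omega=\mu_0$ is already this equilibrium.

*Step 4.* With $w=\omega$ and $\tau=\vartheta(\omega,\omega)$, the reduced system is
$$\dot\omega=\gamma(r_z-s),\qquad\text{where}\qquad \frac{r_z}{r_x}=\frac sc+\frac{\mu-\omega}{c\tau}.$$
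Its right-hand side has the sign of $\mu-\omega$, and its derivative at $\omega=\mu$ is $-\gamma c^2/\tau^*(\mu)<0$. The solution from $\mu_0$ stays in $\mathcal M$ and converges to $\mu$.

This proves the first two claims, and each rate can be chosen arbitrarily small at its step.

Finally, all flipped equilibria lie in the compact set of states that are mechanically at $\mathcal X^-$ and have $q_1=u$, $(\tau,w)\in\mathcal B$, and $\omega\in I$. When all four rates are zero, the Jacobian at each such state has a positive eigenvalue, by Lemma 1. By compactness, an eigenvalue with positive real part persists when all rates are small. ∎

## V. The Role of the Stiffness and of the Internal Force on the Load Error

### A. Arbitrary Controllers

The next bounds use only the existence of the equilibria. They hold even if the leader knows the load and measures the entire state.

**Theorem 3.** *Let $K\ge0$ and $T>0$, and put*
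$$A=K+\frac{2T}L,\qquad \lambda=1+\frac{4l_2}{cL}+\frac{2T}{k_2L}.$$
*Every $(\delta,T)$-feasible pair whose follower has static stiffness at most $K$ satisfies*
$$\delta\ge\frac{c^2\kappa\Delta}{8\lambda A(A+c\kappa)} \tag{13}$$
*and*
$$\delta\ge\frac1{\lambda A}\Big(c\Delta-\frac{4KT}{3c\kappa}\Big). \tag{14}$$

The idea behind (13) is that the follower has a three-parameter family of resting states, which must approximate the four-parameter family of tasks $(a,\mu)$.

*Proof.* Feasibility is preserved when $\delta$ increases, so we may assume $\delta>0$. Put $R=\lambda\delta$.

Kirszbraun's theorem [15] states that a $K$-Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Hence there is a $K$-Lipschitz map $\varphi:\mathbb R^3\to\mathbb R^3$ with $f_2=\varphi(p_2)$ at every equilibrium.

Fix $(a,\mu)$ and an equilibrium with $e_L\le\delta$ and internal force $|t|\le T$. Write $F=F(t,\mu)$. Since $\|r-\bar r\|\le2\delta/L$, equation (3) gives
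$$\|\varphi(p_2)-F\|\le2|t|\delta/L. \tag{15}$$
We also have
$$\|p_2-q_2-\ell_2(F)\|\le\Big(\frac{2l_2}{\|F\|}+\frac1{k_2}\Big)\|f_2-F\|.$$
For $f_2\ne0$, this follows from $\big\|f_2/\|f_2\|-F/\|F\|\big\|\le2\|f_2-F\|/\|F\|$. For $f_2=0$, it follows from $\|p_2-q_2\|\le l_2$. Using (15) and $\|F\|\ge c|t|$, we obtain
$$\|p_2-\ell_2(F)-a\|\le R. \tag{16}$$
Finally, $\|F\|\ge c\mu\ge3c\mu_0/4$ for every real $t$, so (1) gives
$$\|\partial_t\,\ell_2(F(t,\mu))\|\le\frac4{3c\kappa}. \tag{17}$$

*Proof of (13).* For $x\in\mathbb R^3$, let $E_x$ be the set of $(a,\mu)\in\mathbb R^3\times\mathcal M$ for which some $|t|\le T$ satisfies
$$\|F(t,\mu)-\varphi(x)\|\le AR,\qquad \|x-\ell_2(F(t,\mu))-a\|\le2R. \tag{18}$$
The set of all such triples $(x,a,\mu)$ is closed. By (15) and (16), each $(a,\mu)$ belongs to $E_x$ for all $x$ in the ball of radius $R$ around its follower position $p_2$.

We now bound the four-dimensional volume of $E_x$. By (4) and the linearity of $F$, the first inequality in (18) confines $\mu$ to an interval of length $2AR/c$. For fixed $\mu$, it confines $t$ to an interval of length $2AR$. By (17), the target $a$ then lies within $2R$ of a curve of length at most $8AR/(3c\kappa)$.

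A ball of radius $2R$ moving along a curve sweeps at most its own volume plus $4\pi R^2$ times the length of the curve. Therefore
$$\operatorname{vol}(E_x)\le\frac{2AR}c\cdot\frac{32\pi R^3}3\Big(1+\frac A{c\kappa}\Big).$$

Restrict $a$ to a cube of side $D$. By (18), $\|x-a\|\le R_0$ for a constant $R_0$ independent of $D$. Fubini's theorem gives
$$2\Delta D^3\cdot\frac{4\pi R^3}3\le(D+2R_0)^3\sup_x\operatorname{vol}(E_x).$$
Letting $D\to\infty$ yields $\Delta\le8AR(A+c\kappa)/(c^2\kappa)$, which is (13).

*Proof of (14).* Take $\mu^\pm=\mu_0\pm\Delta$ and the targets $a^\pm=-\ell_2(\mu^\pm e_3)$. By (16) and (17), the two follower positions satisfy $\|p_2^\pm\|\le R+4T/(3c\kappa)$. Equations (4) and (15) give
$$2c\Delta\le\|F(t^+,\mu^+)-F(t^-,\mu^-)\|\le2K\Big(R+\frac{4T}{3c\kappa}\Big)+\frac{4T\delta}L\le2AR+\frac{8KT}{3c\kappa}.\qquad∎$$

For $K=0$, inequality (14) reads $\delta\ge cL\Delta/(2\lambda T)$. Thus, for $T\le k_2L$, no follower of zero static stiffness improves on the inverse dependence on the internal force found in [1]. For large $K$, the optimal order is different.

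**Corollary 1.** *Let $T>0$ and $K\ge\max\{124\kappa/c,\ T/L\}$.*

1. *If $T\ge52\kappa\Delta/(cK)$, then*
$$\frac{c^2}{96\lambda}\,\frac{\kappa\Delta}{K^2}\le\delta^*(K,T)\le\frac{170}c\,\frac{\kappa\Delta}{K^2}.$$
2. *If $T\le3c^2\kappa\Delta/(8K)$, then*
$$\frac c{6\lambda}\,\frac\Delta K\le\delta^*(K,T)\le9\,\frac\Delta K .$$

*Both upper bounds are achieved with exact attitude, local measurements, and the stability properties of Theorem 2.*

*Proof.* We have $A\le3K$ and $A+c\kappa\le4K$, so the lower bounds follow from (13) and (14). Since $\Delta\le\mu_0/4$, Tuning 1 is available and gives the first upper bound. Tuning 2, with $\tau_0$ sufficiently small and $16\tau_0\le T$, gives the second. ∎

In this range, the internal force acts as a threshold. A force of order $\kappa\Delta/K$ is necessary for inverse-square accuracy. Keeping the force bound $T$ fixed as $K$ grows does not improve that order.

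### B. Potential-based Controllers

The controller of [1] is built from virtual masses, dampers, a spring, and constant forces. We now show that nonlinear springs and additional virtual states do not allow such designs to reach arbitrary accuracy at minimum energy.

Call a pair *potential-based* if there are functions $U_1(p_1,\zeta_1;a)$ and $U_2(p_2,\zeta_2)$ with the following properties. The $\zeta_i$ are internal controller variables, and $U_2$ is independent of the target and load. For every target and load, the potential
$$U_1+U_2+\Phi_1(p_1-q_1)+\Phi_2(p_2-q_2)+(mg-\mu)q_{1z}+\mu q_{2z}$$
attains its minimum subject to $\|q_1-q_2\|=L$, and its minimizers are closed-loop equilibria. No stiffness bound is imposed.

**Theorem 4.** *Suppose that, for every target and load, a potential-based pair has a minimizer with $e_L\le\delta$ and $|t_L|\le T$. Then*
$$\delta\ge\min\left\{\frac{c^2L\Delta^2}{(10\Delta+4T)^2},\ \Big(\frac{c^2L\Delta^2}{64k_2^2}\Big)^{1/3}\right\}.$$

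*Proof.* Again we may assume $\delta>0$. Let $n=(-s,0,c)$ and $H=2\sqrt{L\delta}$. Consider such a minimizer for $a=0$ and $\mu=\mu_0+\Delta$. Consider another, marked by primes, for $a'=-Hn$ and $\mu'=\mu_0-\Delta$.

Since $n\perp\bar r$, both $\|q_1-q_2'\|$ and $\|q_1'-q_2\|$ differ from $L$ by at most $H^2/(2L)+2\delta=4\delta$. Choose $h$ with $\|h\|\le4\delta$ and $\|q_1-q_2'-h\|=L$.

In the first minimization, keep $(p_1,\zeta_1,q_1)$ and replace $(p_2,\zeta_2,q_2)$ by $(p_2',\zeta_2',q_2'+h)$. Let $G$ and $G'$ be the values of $U_2+\Phi_2$ at the two minimizers. Since $\nabla\Phi_2$ is $k_2$-Lipschitz, minimality and (3) give
$$\begin{aligned}
G+\mu q_{2z}&\le G'+\mu q_{2z}'+(\mu e_3-f_2')^\top h+\tfrac12k_2\|h\|^2\\
&\le G'+\mu q_{2z}'+4\delta(2\Delta+T)+8k_2\delta^2 .
\end{aligned}$$
Add the same inequality with the two minimizers exchanged. The terms $G$ and $G'$ cancel, leaving
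$$2\Delta(q_{2z}-q_{2z}')\le8\delta(2\Delta+T)+16k_2\delta^2 .$$
Since $q_{2z}-q_{2z}'\ge cH-2\delta$, we obtain
$$c\Delta\sqrt{L\delta}\le(5\Delta+2T)\delta+4k_2\delta^2 .$$
One of the two terms on the right is at least half of the left-hand side. This gives the claim. ∎

In a damped mechanical system, an isolated minimizer of the potential is a stable equilibrium. Hence such a design, with isolated minimizers, cannot have all its stable equilibria below this floor with $|t_L|\le T$. By Theorems 1 and 2, the design of Sec. III does achieve this once $K$ is large.

## VI. Conclusions

For a slender beam with known geometry and exact local measurements, the attitude error computed in [1] can be removed at rest, without communication or a sensor on the load. Among followers of static stiffness at most $K$, and for a fixed positive bound on the internal force, the optimal worst-case pose error is $\Theta(K^{-2})$ as $K\to\infty$. An internal force of order $K^{-1}$ is necessary and sufficient to reach it.

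Several limitations remain. The construction does not treat the uncertain beam length and cable parameters also considered in [1], and it gives no explicit convergence rate. It also needs an accurate common lateral coordinate: by (11), a small relative bias $\beta$ between the robots changes $r_z$ by $|\beta|/(\sigma L)$ in magnitude. Theorem 3 does not cover followers whose resting force depends on their history, or schemes that never come to rest. Determining the optimal error under measurement noise is the natural next step.

## Appendix

*Proof of Lemma 2.* Put $z=x-h(y,\eta)$, in local coordinates near the branch, and $\tilde y=y-y^*(\eta)$. Let $P(y,\eta)$ and $Q(\eta)$ solve the Lyapunov equations, with right-hand side minus the identity, for the frozen and reduced Jacobians. Set $V_1=z^\top Pz$ and $V_2=\tilde y^\top Q\tilde y$. The constants $C_j$ below do not depend on $\varepsilon$ or $\eta$.

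For $(y,\eta)$ in a compact subset of $O$ and $z$ small,
$$\dot V_1\le-\tfrac12\|z\|^2+C_1\varepsilon\|z\|\,\|\mathcal G\|. \tag{19}$$
Near the equilibrium, $\|\mathcal G\|\le C_2(\|z\|+\|\tilde y\|)$ and
$$\dot V_2\le\varepsilon\big(-\tfrac12\|\tilde y\|^2+C_3\|z\|\,\|\tilde y\|\big).$$
For small $\varepsilon$, the derivative of $V_1+V_2$ is thus bounded by a negative-definite quadratic form. The equilibrium is exponentially stable, so its Jacobian is Hurwitz. Its basin contains an invariant sublevel neighborhood $N$ that is independent of $\varepsilon$ and can be chosen arbitrarily small.

By compactness and stability, the reduced solutions from $C$ are all well inside $N\cap\{z=0\}$ at a common time $t_2$. Until then they stay in a compact subset of $O$.

Fix $\theta>0$. The frozen solutions from $C$ satisfy $\|z\|\le\theta$ at a common time $t_1$. By continuous dependence, for small $\varepsilon$ the true solutions satisfy $\|z(t_1)\|\le2\theta$, while $y$ has moved by $O(\varepsilon)$.

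After time $t_1$, inequality (19) gives $\|z\|\le C_4(\theta+\varepsilon)$ as long as $y$ stays in a fixed compact neighborhood of the reduced trajectories. By Gronwall's inequality in the slow time, $y$ differs from the reduced solution by at most $C_5\theta+O(\varepsilon)$ up to time $t_2/\varepsilon$. The constants $C_4,C_5$ do not depend on $\theta$. Choosing first $\theta$ and then $\varepsilon$ small keeps $y$ in that neighborhood and brings the solution into $N$. ∎
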